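# HOW MUCH UNDERSMOOTHING DOES BACKFITTING NEED WITH AN ORDER-PRESERVING SMOOTHER?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Kernel backfitting has the same limit law as profiling when the bandwidth satisfies $nh^4\to0$. We ask whether a better smoother can remove this requirement, allowing any linear or nonlinear smoother of the partial residuals that preserves order and commutes with shifts. We treat partially linear mean and median regression with a binary regressor, a uniform design on the $d$-dimensional torus and marginally normal errors. Measuring the error in the slope by a moment of order above two, we find its trade-off with the error of the smoother, up to constants. For consistent smoothers, equivalence to profiling with such a moment bounded forces $nh^4\to0$ for the effective bandwidth, and in median regression it forces $d=1$. Convergence in distribution behaves differently. When $d=1$, no smoother in the class that has the optimal mean squared error $n^{-4/5}$ gives a root-$n$ consistent slope. For sufficiently smooth models, however, a randomized nonlinear smoother attains both $n^{-4/5+\varepsilon}$ and equivalence to profiling.

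*Key words and phrases:* Backfitting, lower bounds, median regression, nonlinear smoothers, partially linear model, plug-in property, profile methods, undersmoothing.

## 1. Introduction

Suppose that a regression model contains a parameter $\beta_0$ and an unknown function $\theta_0(\cdot)$, and that it is fitted by backfitting. Our aim is to find how much accuracy in $\theta_0$ must be given up in order to estimate $\beta_0$ as well as profiling does. The smoother may be nonlinear and the criterion may be non-smooth.

Let $(\mathcal Y_i,Z_i,X_i)$, $i=1,\ldots,n$, be independent observations from

$$\mathcal Y=Z\beta_0+\theta_0(X)+\epsilon. \tag{1}$$

We consider mean regression, with score $\psi(v)=v$, and median regression, with score $\psi(v)=2I(v>0)-1$. A smoother $S=(S_1,\ldots,S_n)$ is applied to the partial residuals, giving

$$\widehat\theta(X_i,\beta)=S_i(\mathcal Y_1-Z_1\beta,\ldots,\mathcal Y_n-Z_n\beta).$$

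The backfitting estimator $\widehat\beta_{BF}$ is obtained by setting to zero

$$M_n(\beta)=n^{-1}\sum_{i=1}^nZ_i\,\psi\{\mathcal Y_i-Z_i\beta-\widehat\theta(X_i,\beta)\}. \tag{2}$$

The bias of this estimator was studied for particular linear smoothers by Rice (1986), Speckman (1988) and Opsomer and Ruppert (1999). Van Keilegom and Carroll (2007) treated general, possibly non-smooth, criteria with scalar $X$ and a nonnegative kernel. Their Theorem 2.1 gives backfitting the limit law of profiling if $nh^4\to0$, whereas their Theorem 2.2 lets profiling use $h\propto n^{-1/5}$. The mean squared error of the smoother thus rises from order $n^{-4/5}$ to an order larger than $n^{-3/4}$. These are sufficient conditions for one smoother, and they leave open what other smoothers can do.

It is known that signed weights can avoid undersmoothing; see Chen (1988), Bickel and Ritov (2003) and Newey, Hsieh and Robins (2004). Related results on the need for undersmoothing concern kernel estimators (Goldstein and Messer (1992), Bickel and Ritov (2003)) and wavelet estimators (McGrath and Mukherjee (2022)). Derumigny and Schmidt-Hieber (2023) proved bias-variance trade-offs for arbitrary estimators of a curve. Such bounds cannot give ours, since our hardest cases form a fixed finite-dimensional linear family, in which unbiased root-$n$ estimation is possible.

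We study all smoothers that preserve order and commute with shifts. For model (1), this class contains the smoother of Van Keilegom and Carroll (2007). It also contains nearest neighbor rules, repeated running medians, isotonic regression, and total variation and Laplacian penalization, provided that tuning parameters do not depend on the responses. To our knowledge, no lower bound for backfitting over this class is available.

For binary $Z$, a uniform periodic design and marginally normal errors, we obtain two different answers. If a moment of order above two of the standardized estimator is to stay bounded, the condition $nh^4\to0$ cannot be improved by any consistent smoother in the class. In median regression, neither can the restriction to scalar $X$. If only the limit law matters, some undersmoothing is still necessary. But for scalar $X$ and sufficiently smooth models, the exponent $3/4$ can then be replaced by any exponent below $4/5$.

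Section 2 states these results. Section 3 applies them to median regression and to penalized least squares. Appendix A lists the conditions and proves the lower bounds, and Appendix B gives the constructions.

## 2. Main Results

We call $S:\mathbb R^n\to\mathbb R^n$ an *order-preserving smoother* if, with inequalities read coordinatewise,

- (S1) $S(y)\le S(y')$ whenever $y\le y'$;
- (S2) $S(y+t\mathbf 1)=S(y)+t\mathbf 1$ for all real $t$.

The map may depend measurably on $X_1,\ldots,X_n$ and on a randomization independent of the data. It sees the $Z_i$ only through the partial residuals.

For an integer $s\ge2$, let $\mathcal P_s$ be the set of distributions satisfying (M1)–(M3) in Appendix A. In brief, $X$ is uniform on the torus $\mathbb T^d$, $Z$ is binary, and $\epsilon$ is standard normal given $X$. The functions $\theta_0$ and $g(x)=E(Z|X=x)$ have $s$ bounded derivatives. In median regression the error law may depend on $Z$, subject to having median zero.

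Raising $\beta$ by $\delta$ lowers a partial residual with $Z_i=1$ by $\delta$, and lowers its fit by an amount between $0$ and $\delta$. Hence $M_n$ is nonincreasing. We let $\widehat\beta_{BF}$ be any measurable choice of a point in the parameter interval $\mathcal B$ such that, within $\mathcal B$, $M_n\ge0$ to its left and $M_n\le0$ to its right.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\lambda=1$ for mean regression and $\lambda=2\varphi(0)$ for median regression, and define

$$W_n=n^{-1}\sum_{i=1}^n\{Z_i-g(X_i)\}\psi(\epsilon_i),\qquad G=\lambda E[g(X)\{1-g(X)\}].$$

We say that backfitting is *equivalent to profiling* if

$$\widehat\beta_{BF}=\beta_0+W_n/G+o_P(n^{-1/2})\quad\text{for every }P\in\mathcal P_s. \tag{3}$$

This expansion gives the common normal limit in Van Keilegom and Carroll (2007).

Fix $p>2$, write $\|\cdot\|_p$ for the norm of $L_p(P)$, and define

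$$R_n=\sup_{P\in\mathcal P_s}n^{-1}\sum_{i=1}^nE\{\widehat\theta(X_i,\beta_0)-\theta_0(X_i)\}^2,\qquad B_n=\sup_{P\in\mathcal P_s}\|\widehat\beta_{BF}-\beta_0\|_p.$$

A kernel smoother has variance of order $(nh^d)^{-1}$, so we call $h_n=(nR_n)^{-1/d}$ the *effective bandwidth* of $S$. Finally, let

$$b_n(r)=\begin{cases}(nr)^{-2/d}&\text{for mean regression},\\ (nr)^{-2/d}+n^{-2/(d+2)}&\text{for median regression}.\end{cases}$$

**Theorem 2.1.** *Assume* (M1)–(M3) *and $p>2$. There are positive constants $r_0$, $c$ and $C$, depending only on $d$, $s$ and $p$, for which the following statements hold when $n$ is large.*

(i) *Every order-preserving smoother with $R_n\le r\le r_0$ has $B_n\ge c\{n^{-1/2}+b_n(r)\}$.*

(ii) *If $Cn^{-4/(d+4)}\le r\le r_0$, a leave-one-out running mean or running median, according to the criterion, has $R_n\le r$ and $B_n\le C\{n^{-1/2}+b_n(r)\}$.*

**Theorem 2.2.** *Assume* (M1)–(M3) *and $p>2$, and consider order-preserving smoothers with $R_n\to0$. If backfitting is equivalent to profiling and $B_n=O(n^{-1/2})$, then $nh_n^4\to0$. Moreover, $d\le3$ in mean regression and $d=1$ in median regression.*

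The next two results place no condition on the moments of $\widehat\beta_{BF}$.

**Theorem 2.3.** *Assume* (M1)–(M3). *Every order-preserving smoother has $R_n\ge cn^{-4/(d+4)}$. If a sequence of such smoothers has $R_n=O(n^{-4/(d+4)})$ then, for either criterion, there are a fixed $P\in\mathcal P_s$ and $c'>0$ such that*

$$\limsup_{n\to\infty}P\{|\widehat\beta_{BF}-\beta_0|\ge c'n^{-2/(d+4)}\}>0.$$

**Theorem 2.4.** *Let $d=1$ and $\varepsilon>0$, and assume* (M1)–(M3) *with $s$ large enough, depending on $\varepsilon$. For either criterion there are randomized order-preserving smoothers with $R_n=O(n^{-4/5+\varepsilon})$ for which backfitting is equivalent to profiling.*

Theorems 2.3 and 2.4 show that, when $d=1$ and $s$ may be taken large, $4/5$ is the supremum of the exponents compatible with (3), and that it is not attained. We do not determine the supremum for a fixed $s$.

The lower bounds rest on the fact that the Jacobian of $S$ is a stochastic matrix. An accurate smoother must put much of its weight at distance at least of order $h_n$. The trigonometric test functions of Korovkin (1960) turn this into a lower bound on the divergence of the bias, regarded as a vector field over a family of functions $\theta_0$.

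The smoother in Theorem 2.4 moves this bias onto an event of vanishing probability. By Theorem 2.1, it therefore has $n^{1/2}B_n\to\infty$ when $\varepsilon<1/20$. It shows that the moment condition in Theorem 2.2 cannot be dropped, and is not meant for practical use. The construction was suggested by Lusin-type theorems for gradients (Alberti (1991), Balogh (2003)), in which a differential constraint is evaded outside a small set.

## 3. Applications

We give one example for each criterion, both under (M1)–(M3).

### 3.1. Partially linear median regression

A local median with nonnegative kernel weights satisfies (S1) and (S2). These properties are preserved by composition, averaging, maxima and minima. Theorem 2.1 therefore shows that repeating or combining local medians cannot improve the order of the trade-off achieved by a single running median.

When $d=1$, a smoother with $R_n=O(n^{-a})$, $3/4<a\le4/5$, has $B_n\ge cn^{-2(1-a)}$. When $d=2$, the running median with $h\propto n^{-1/4}$ has $B_n=O(n^{-1/2})$, but no consistent order-preserving smoother combines this with (3). When $d\ge3$, the best order of $B_n$ among consistent order-preserving smoothers is $n^{-2/(d+2)}$. For $d=3$ this is $n^{-2/5}$, while mean regression still attains $n^{-1/2}$.

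The difference comes from the curvature of the expected score, which converts the variance of the smoother into bias. For kernel estimators such a bias, of order $(nh^d)^{-1}$, is familiar; see Cattaneo and Jansson (2018). Here no order-preserving smoother can avoid both it and the smoothing bias.

### 3.2. Penalized least squares

Let $w_{ij}\ge0$ depend on the design, let $\alpha\ge1$, and let $S(y)$ minimize

$$\sum_i(y_i-\theta_i)^2+\sum_{i,j}w_{ij}|\theta_i-\theta_j|^\alpha. \tag{4}$$

This covers the fused lasso, total variation on a graph, and Laplacian smoothing. Condition (S2) is clear. For (S1), let $\theta$ and $\theta'$ be the minimizers for $y\le y'$. Replacing them by $\min(\theta,\theta')$ and $\max(\theta,\theta')$ does not increase the sum of the two objectives, so uniqueness gives $\theta\le\theta'$.

With $y_i=\mathcal Y_i-Z_i\beta$, the minimum of (4) is convex in $\beta$ and has derivative $-2nM_n(\beta)$. Joint minimization over $(\beta,\theta)$ thus yields $\widehat\beta_{BF}$. As a proximal map, $S$ is also nonexpansive in the Euclidean norm. This rules out the behavior in Theorem 2.4.

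**Proposition 3.1.** *Assume* (M1)–(M3) *for mean regression. Let the smoothers be order-preserving with $R_n\to0$, and either linear or nonexpansive in the Euclidean norm. If backfitting is equivalent to profiling, then $nh_n^4\to0$.*

In particular, when $d\ge4$ no choice of the weights in (4) gives both $R_n\to0$ and (3).

## Appendix A. Proofs for the Lower Bounds

The class $\mathcal P_s$ consists of the distributions satisfying (1) and the following conditions.

- (M1) $X$ is uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\epsilon$ is standard normal and independent of $X$. Also, $|\beta_0|\le1$ and $\mathcal B=[-2,2]$.
- (M2) The functions $\theta_0$ and $g$ on $\mathbb T^d$, and their partial derivatives up to order $s$, are continuous and bounded by one in absolute value. Also, $3/8\le g\le5/8$.
- (M3) $Z\in\{0,1\}$ and $P(Z=1|X,\epsilon)=g(X)+\kappa(\epsilon)$. In mean regression, $\kappa=0$. In median regression, $\kappa$ is any differentiable function with $|\kappa|,|\kappa'|\le1/8$, $\kappa(0)=0$ and $\int_0^\infty\kappa\varphi=\int_{-\infty}^0\kappa\varphi=0$.

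The last condition gives $E(Z|X)=g(X)$ and $\mathrm{med}(\epsilon|X,Z)=0$. The lower bounds carry over to larger models, for instance to nonperiodic functions on the cube.

Throughout, $c$ and $C$ denote positive constants that may change between appearances, and $|x-x'|$ is the maximum distance on the torus. Let $\mathcal F$ be generated by the $X_i$, the $\epsilon_i$ and the randomization. In this appendix,

$$y_i=\theta_0(X_i)+\epsilon_i,\qquad e_i=S_i(y)-\theta_0(X_i),\qquad\psi_i=\psi\{y_i-S_i(y)\}.$$

These variables are $\mathcal F$-measurable, and $M_n(\beta_0)=n^{-1}\sum_iZ_i\psi_i$.

A function satisfying (S1) and (S2) is 1-Lipschitz in the maximum norm (Crandall and Tartar (1980)). It is thus differentiable almost everywhere, with nonnegative partial derivatives that sum to one. Since $y$ has a density, we may differentiate under expectations and use the identity $E(\partial f/\partial\epsilon_j)=E(f\epsilon_j)$ of Stein (1981).

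For median regression we need one more notion. Let $y_{-i}$ omit the $i$th coordinate of $y$. The function $v-S_i(v,y_{-i})$ is continuous and nondecreasing in $v$. Therefore $\psi_i=1$ exactly when $y_i$ exceeds the threshold

$$t_i(y_{-i})=\sup\{v:v\le S_i(v,y_{-i})\}.$$

The threshold inherits (S1) and (S2), so it is either finite and 1-Lipschitz, or identically $\pm\infty$.

Put $\tau_i=t_i-\theta_0(X_i)$, which does not depend on $\epsilon_i$. If $\tau_i>0$ and $\epsilon_i\ge1$, then $v=\theta_0(X_i)+\min(\tau_i,1)$ satisfies $S_i(y)\ge S_i(v,y_{-i})\ge v$. The case $\tau_i<0$, $\epsilon_i\le-1$ is symmetric. Since $\Phi(-1)>1/7$,

$$E\min(\tau_i^2,1)\le7Ee_i^2. \tag{5}$$

**Lemma A.1.** *There are $r_0>0$ and a prior $\Pi$ on $\mathcal P_s$, not depending on $n$ or $S$, such that every order-preserving smoother with $R_n\le r_0$ satisfies*

$$\int|E_PM_n(\beta_0)|\,d\Pi(P)\ge c\,b_n(R_n).$$

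**Proof.** Let $u(x)\in\mathbb R^{2d}$ have entries $\cos2\pi x_l$ and $\sin2\pi x_l$, $l=1,\ldots,d$. Then

$$u(x)^T\{u(x)-u(x')\}=\sum_l\{1-\cos2\pi(x_l-x_l')\}\ge8|x-x'|^2. \tag{6}$$

For $a$ in the unit ball of $\mathbb R^{2d}$, let $\theta_a=c_0a^Tu$, with $c_0>0$ so small that $\theta_a$ and its derivatives up to order $s$ are bounded by $1/8$. Take $\beta_0=0$ and $\theta_0=\theta_a$, and define

$$\widehat F(a)=n^{-1}\sum_iu(X_i)\psi_i,\qquad F(a)=E\widehat F(a).$$

With $\kappa=0$, the values of $EM_n(\beta_0)$ under $g=1/2\pm\theta_a$ differ by $2c_0a^TF(a)$. By the divergence theorem, the average of $a^TF(a)$ over the unit sphere is $(2d)^{-1}$ times the average of $\operatorname{div}F$ over the ball. Let $\Pi_1$ choose $a$ uniformly on the sphere and the sign at random. Then

$$\int|E_PM_n(\beta_0)|\,d\Pi_1\ge c\,\bar E\operatorname{div}F(a). \tag{7}$$

Here and below, $\bar E$ averages over the data, the randomization, $a$ uniform in the ball, and a uniformly chosen index $i$.

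*Mean regression.* Let $J_{ij}=\partial S_i/\partial y_j$. For $\rho>0$, let $\mathcal N_i=\{j:|X_j-X_i|\le\rho\}$ and $\mu_i=\sum_{j\in\mathcal N_i}J_{ij}$. The rows of $J$ are probability vectors, so (6) gives

$$\operatorname{div}\widehat F=\frac{c_0}n\sum_{i,j}J_{ij}u(X_i)^T\{u(X_i)-u(X_j)\}\ge\frac{8c_0\rho^2}n\sum_i(1-\mu_i). \tag{8}$$

For every $a$, Stein's identity and the Cauchy–Schwarz inequality give

$$n^{-1}\sum_iE\mu_i=n^{-1}\sum_iE\Big(e_i\sum_{j\in\mathcal N_i}\epsilon_j\Big)\le\big[R_n\{1+n(2\rho)^d\}\big]^{1/2}. \tag{9}$$

Taking $\rho=1/2$ shows that $R_n>0$. Now take $(2\rho)^d=(8nR_n)^{-1}$ and $r_0\le1/8$. Then (9) is at most $1/2$, and (7) and (8) prove the claim with $\Pi=\Pi_1$.

*Median regression.* Now let $J_{ij}=\partial t_i/\partial y_j$, with $J_{ij}=0$ if $t_i$ is infinite, and define $\mu_i$ as before. Integrating out $\epsilon_i$ replaces $\psi_i$ by $1-2\Phi(\tau_i)$. Differentiating in $a$ and using (6), we obtain

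$$\bar E\operatorname{div}F\ge16c_0\rho^2\,\bar E\{\varphi(\tau_i)(1-\mu_i)\}. \tag{10}$$

Let $\chi(v)=ve^{-v^2/2}$ and $V=\bar E\chi(\tau_i)^2$, so that $V\le7R_n$ by (5). Stein's identity gives

$$\bar E\{\chi'(\tau_i)\mu_i\}=\bar E\Big\{\chi(\tau_i)\sum_{j\in\mathcal N_i,\,j\ne i}\epsilon_j\Big\}\le\{Vn(2\rho)^d\}^{1/2}.$$

Both $|\chi'(v)-1|$ and $|\varphi(v)-\varphi(0)|$ are at most $C\min(v^2,1)$. By (5), the expectation on the right of (10) is therefore at least

$$\varphi(0)\big[1-\{Vn(2\rho)^d\}^{1/2}\big]-CR_n.$$

That expectation vanishes at $\rho=1/2$, so $V>0$ if $r_0$ is small. Choosing $(2\rho)^d=(16nV)^{-1}$ shows that the left side of (7) is at least $c(nV)^{-2/d}$.

A second family produces a bias of order $V$. Let $\kappa_0=-c_1(\chi^2)'/\varphi$. This is a multiple of $(v-v^3)e^{-v^2/2}$, and $\int_v^\infty\kappa_0\varphi=c_1\chi(v)^2$. Hence $\pm\kappa_0$ satisfy (M3) for small $c_1>0$.

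Take $\theta_0=\theta_a$, $g=1/2$ and $\kappa=\pm\kappa_0$. The joint law of the design and $y$ does not depend on the sign, so the two values of $EM_n(\beta_0)$ differ by

$$2n^{-1}\sum_iE\{\kappa_0(\epsilon_i)\psi_i\}=4c_1n^{-1}\sum_iE\chi(\tau_i)^2.$$

Let $\Pi_2$ choose $a$ uniformly in the ball and the sign at random. For $\Pi=(\Pi_1+\Pi_2)/2$, the integral in the lemma is at least $c\{V+(nV)^{-2/d}\}$. This is at least $cn^{-2/(d+2)}$ for every $V$, and at least $c(nR_n)^{-2/d}$ because $V\le7R_n$. ∎

To pass from $M_n(\beta_0)$ to $\widehat\beta_{BF}$ in median regression, we must show that few residuals change sign together.

**Lemma A.2.** *For every order-preserving smoother and $0<\delta\le1$, there is an $\mathcal F$-measurable variable $\Omega(\delta)$ with $\|\Omega(\delta)\|_2\le C(\delta+n^{-1})$, such that $|M_n(\beta_0)|\le\Omega(\delta)$ whenever $|\widehat\beta_{BF}-\beta_0|<\delta$.*

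**Proof.** On this event $M_n(\beta_0+\delta)\le0\le M_n(\beta_0-\delta)$, so it suffices to bound $|M_n(\beta_0\pm\delta)-M_n(\beta_0)|$. In mean regression we may take $\Omega(\delta)=\delta$.

In median regression, call $i$ *active* if $|y_i-t_i|\le\delta$, and let $N$ count the active indices. Only their terms in (2) can change, so we take $\Omega(\delta)=2N/n$. Conditioning on $y_{-i}$ gives $EN\le n\delta$.

Let $\mathbf 1_j$ be the $j$th unit vector. Call $j\ne i$ *dominant* for an active $i$ if

$$t_i(y+12\delta\mathbf 1_j)\ge t_i(y)+8\delta\quad\text{and}\quad t_i(y-12\delta\mathbf 1_j)\le t_i(y)-8\delta.$$

There is at most one such $j$. Indeed, for $j\ne j'$ we have $y+12\delta\mathbf 1_j\le y-12\delta\mathbf 1_{j'}+12\delta\mathbf 1$. If both were dominant, (S1) and (S2) would give $8\delta\le4\delta$.

Now fix everything except $y_i$ and $y_j$, and suppose both thresholds are finite. Then $t_i=f_1(y_j)$ and $t_j=f_2(y_i)$, where $f_1$ and $f_2$ are nondecreasing and 1-Lipschitz. If both indices are active, $y_j$ belongs to

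$$\mathcal I=\{v:|v-f_2(f_1(v))|\le2\delta\}.$$

This set is an interval, because $v-f_2(f_1(v))$ is nondecreasing. If $y_j\pm12\delta$ also belong to $\mathcal I$, then $f_2\circ f_1$ changes by at least $8\delta$ in each direction. So does $f_1$, and $j$ is dominant for $i$.

Consequently, if $i$ and $j$ are active and $j$ is not dominant, then $y_j$ is within $12\delta$ of an end point of $\mathcal I$, and $y_i$ is within $\delta$ of $f_1(y_j)$. This has probability at most $C\delta^2$. Hence $EN^2\le2EN+Cn^2\delta^2$, which proves the lemma. ∎

**Lemma A.3.** *There is $p'>1$ such that, for every order-preserving smoother with $R_n\le1$ and every $P\in\mathcal P_s$,*

$$\|M_n(\beta_0)\|_2\le C(R_n^{1/2}+n^{-1/2}),\qquad\|M_n(\beta_0)\|_{p'}\le C(B_n+n^{-1}).$$

**Proof.** The variables $Z_i\psi(\epsilon_i)$ are independent and centered. For the first bound it is therefore enough to control $n^{-1}\sum_i|\psi_i-\psi(\epsilon_i)|$. In mean regression this equals $n^{-1}\sum_i|e_i|$, and the bound follows.

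In median regression a term is nonzero only if $\epsilon_i$ lies between $0$ and $\tau_i$. By (5), the fraction of indices with $|\tau_i|>1$ has second moment at most $7R_n$. By symmetry it remains to consider the events $A_i=\{0<\epsilon_i\le\min(\tau_i,1)\}$.

For $j\ne i$, let $\sigma_{ij}$ be $\tau_i$ computed with $\epsilon_j=1$ and truncated to $[0,1]$. It depends on neither $\epsilon_i$ nor $\epsilon_j$. When $\epsilon_j\ge1$ we have $\sigma_{ij}^2\le\min(\tau_i^2,1)$, so $E\sigma_{ij}^2\le49Ee_i^2$. On $A_i\cap A_j$, (S1) gives $0<\epsilon_i\le\sigma_{ij}$ and $0<\epsilon_j\le\sigma_{ji}$. Thus

$$P(A_i\cap A_j)\le E(\sigma_{ij}\sigma_{ji})\le C(Ee_i^2+Ee_j^2).$$

Summing over $i$ and $j$ proves the first bound.

For the second, choose $p'\in(1,2)$ with $\vartheta=p(1/p'-1/2)>1$. Put $\delta=B_n+n^{-1}$ and $\ell=|\widehat\beta_{BF}-\beta_0|$. By the first bound we may assume $\delta\le1$. Lemma A.2 gives

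$$|M_n(\beta_0)|\le\Omega(\delta)+\sum_{k\ge1:\,2^k\delta\le1}\Omega(2^k\delta)I(\ell\ge2^{k-1}\delta)+|M_n(\beta_0)|I(\ell\ge1/2).$$

By the inequalities of Hölder and Markov, the $L_{p'}$ norm of the right side is at most $C\delta\sum_{k\ge0}2^{k(1-\vartheta)}+C\delta^\vartheta\le C\delta$. ∎

**Lemma A.4.** *Suppose that the smoothers are order-preserving, $R_n\to0$, and* (3) *holds. Then, for every $P\in\mathcal P_s$, both $M_n(\beta_0)-W_n$ and $T_n=E\{M_n(\beta_0)-W_n|\mathcal F\}$ are $o_P(n^{-1/2})$.*

**Proof.** The conditional variance of $M_n(\beta_0)-W_n$ is at most $n^{-2}\sum_i\{\psi_i-\psi(\epsilon_i)\}^2$. Its mean is $O(R_n^{1/2}/n)$, by (5) in the median case. Hence $M_n(\beta_0)=W_n+T_n+o_P(n^{-1/2})$.

Fix $\eta>0$, and put

$$A=\{|W_n|\le\eta n^{-1/2}\},\qquad A'=\{|T_n|>2\eta n^{-1/2}+\Omega(2\eta n^{-1/2}/G)\}.$$

By (3) and Lemma A.2, $P(A\cap A')\to0$. Given $\mathcal F$, the variable $n^{1/2}W_n$ is a sum of independent terms. Its conditional mean is $n^{-1/2}\sum_i\kappa(\epsilon_i)\psi(\epsilon_i)=O_P(1)$, and its conditional variance converges to a positive constant. The Berry–Esseen theorem shows that $P(A|\mathcal F)$ is bounded away from zero in probability.

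Since $A'\in\mathcal F$, it follows that $P(A')\to0$. As $\eta$ is arbitrary, the bound on $\|\Omega\|_2$ gives $T_n=o_P(n^{-1/2})$. ∎

**Proof of Theorem 2.1(i).** Take $\theta_0=0$, $g=1/2$, $\kappa=0$ and $\beta_0\in\{0,n^{-1/2}\}$. The two laws of the sample have Kullback–Leibler divergence $1/4$, so $B_n\ge cn^{-1/2}$. Lemmas A.1 and A.3 give $B_n+n^{-1}\ge cb_n(R_n)\ge cb_n(r)$. Together these bounds prove the claim. ∎

**Proof of Theorem 2.2.** By Lemmas A.3 and A.4, $n^{1/2}\{M_n(\beta_0)-W_n\}$ is bounded in $L_{p'}$, uniformly in $P$, and tends to zero in probability. Since $EW_n=0$, the quantity $n^{1/2}E_PM_n(\beta_0)$ is bounded and tends to zero for each $P$. Dominated convergence and Lemma A.1 give $n^{1/2}b_n(R_n)\to0$.

In particular $nh_n^4\to0$. As $nh_n^d=1/R_n\to\infty$, we have $d<4$. In median regression we also have $n^{1/2-2/(d+2)}\to0$, so $d=1$. ∎

**Proof of Theorem 2.3.** The value of $R_n$ does not depend on the criterion. In mean regression $|EM_n(\beta_0)|\le R_n^{1/2}$. By Lemma A.1, either $R_n>r_0$ or $R_n^{1/2}\ge c(nR_n)^{-2/d}$, which proves the first claim.

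For the second, put $\delta_n=n^{-2/(d+4)}$ and let $\bar P$ be the mixture of the sample laws under $\Pi$. By Lemmas A.1 and A.3, $|M_n(\beta_0)|/\delta_n$ has mean bounded below and second moment bounded above under $\bar P$. The Paley–Zygmund inequality gives $\bar P\{|M_n(\beta_0)|\ge c_2\delta_n\}\ge c_2$ for some $c_2>0$.

For small $c'$ and large $n$, we have $\bar P\{\Omega(c'\delta_n)\ge c_2\delta_n\}\le c_2/2$. Lemma A.2 then yields $\bar P(|\widehat\beta_{BF}-\beta_0|\ge c'\delta_n)\ge c_2/2$. Since $\Pi$ is fixed, the reverse Fatou lemma supplies the required $P$. ∎

**Proof of Proposition 3.1.** In mean regression $T_n=n^{-1}\sum_ig(X_i)\psi_i$. Lemma A.4, with $\theta_0=\theta_a$ and $g=1/2\pm\theta_{a'}$, shows that $\widehat F(a)=o_P(n^{-1/2})$ for each fixed $a$ in the unit ball.

This bound is uniform over $\|a\|\le(8d)^{-1/2}$. For linear $S$ the reason is that $\widehat F$ is affine. For nonexpansive $S$ we have $\{\widehat F(a')-\widehat F(a)\}^T(a'-a)\ge0$. Let $a'$ be the signed coordinate vector maximizing $\widehat F(a)^Ta'$. Then

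$$(8d)^{-1/2}\|\widehat F(a)\|\le\widehat F(a)^T(a'-a)\le\widehat F(a')^T(a'-a)\le2\|\widehat F(a')\|,$$

and there are only $4d$ possible values of $a'$.

By the divergence theorem, the average of $\operatorname{div}\widehat F$ over the smaller ball is $o_P(n^{-1/2})$. On the other hand, take $(2\rho)^d=(8nR_n)^{-1}$. By (9) and Markov's inequality, the average of $\mu_i$ over $i$ and that ball is at most $3/4$ with probability at least $1/3$. On this event, (8) bounds the average divergence below by $ch_n^2$. Hence $h_n^2=o(n^{-1/2})$. ∎

## Appendix B. Proofs for the Constructions

In this appendix, $\delta=\beta-\beta_0$ and $y_j=\theta_0(X_j)+\epsilon_j-\delta Z_j$. The window of $i$ is $\{j\ne i:|X_j-X_i|\le h/2\}$, and $N_i$ is its size. We take $h\le1/2$ and $k=nh^d\ge1$, so that $E(N_i+1)^{-l}\le C_lk^{-l}$ for each $l$.

The running mean and running median return the mean and the lower median of the $y_j$ in the window. They return $y_i$ if the window is empty. Both satisfy (S1) and (S2).

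Given $X_i=x$ and the indices in the window, these $y_j$ are independent and identically distributed. Uniformly for $|\delta|\le3$, their density is bounded, Lipschitz, bounded below on compact sets, and has Gaussian tails. We use the following standard consequences of representing order statistics through uniform variables. For a sample of size $N$, the sample median has bias and mean squared error $O(1/N)$, and a fixed number of central spacings has $l$th moment $O(N^{-l})$.

**Lemma B.1.** *Use the running mean in mean regression and the running median in median regression. Let $b=h^2$ in the first case and $b=h^2+k^{-1}$ in the second. Then $R_n\le C(h^4+k^{-1})$. Moreover, for $0<|\delta|\le3$, every integer $m\ge2$ and large $n$,*

$$\operatorname{sign}(\delta)EM_n(\beta)\le-c|\delta|+Cb,\qquad\|M_n(\beta)-EM_n(\beta)\|_m\le C_mn^{-1/2}. \tag{11}$$

**Proof.** Let a bar denote averaging over the cube of side $h$ centered at $x$. By symmetry, $\bar\theta_0=\theta_0+O(h^2)$. Likewise, the average over $x'$ of $\Phi\{v+\theta_0(x)-\theta_0(x')\}$ is $\Phi(v)+O(h^2)$. At $\delta=0$, the mean and median of the window distribution are thus $\theta_0(x)+O(h^2)$, which gives the bound on $R_n$.

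In mean regression the first part of (11) follows from

$$EM_n(\beta)=P(N_1>0)\Big\{\int g(\theta_0-\bar\theta_0)-\delta\int g(1-\bar g)\Big\}.$$

In median regression, put $\Gamma_x(v)=\int_0^v\{g(x)+\kappa(t)\}\varphi(t)\,dt$, so that $E\{Z\psi(\epsilon-v)|X=x\}=-2\Gamma_x(v)$. Let $\theta_0(x)+v_x$ be the median of the window distribution, and note that $v_x$ is bounded. Since $\Gamma_x''$ is bounded,

$$EM_n(\beta)=-2E\Gamma_X(v_X+\delta)+O(k^{-1}).$$

For $\delta>0$, the bound $g+\kappa\le3/4$ gives

$$\tfrac12\le\tfrac14\Phi(v_x)+\tfrac34\Phi(v_x+\delta)+Ch^2\le\Phi(v_x+\delta)-c\delta+Ch^2.$$

As also $g+\kappa\ge1/4$, it follows that $\Gamma_x(v_x+\delta)\ge c\delta-Ch^2$. The case $\delta<0$ is symmetric.

For the second part of (11), apply the inequality of Burkholder (1973) to the Doob martingale of $M_n(\beta)$. For martingale differences it gives $\|\sum_jd_j\|_m^2\le C_m\sum_j\|d_j\|_m^2$. It is thus enough to show that deleting observation 1 changes $nM_n(\beta)$ by an amount bounded in $L_m$. Its own term is bounded in $L_m$. Let $D_i$ be the change in the $i$th term, $i\ge2$, which vanishes unless $i$ is in the window of observation 1.

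For the running mean, $\|D_i\|_m\le C/N_i$ given the design. Splitting the window into $2^d$ cubes of side $h/2$ shows that the sum of $1/N_i$ over the window is at most $2^d$, as required.

For the running median, fix $I\subset\{2,\ldots,n\}$ of size $l\le m$. All its members lie in the window with probability $h^{dl}$. Let $N_i'$ count the neighbors of $i$ outside $I\cup\{1\}$. If $D_i\ne0$, then $y_i$ lies in the interval $\mathcal I_i$ spanned by the order statistics of those neighbors with ranks within $m$ of $N_i'/2$. We take $\mathcal I_i=\mathbb R$ if $N_i'\le2m$.

Given the design and the observations outside $I$, the $y_i$, $i\in I$, are independent with bounded densities. Given $X_1$ and $X_i$, $i\in I$, the spacing bound yields $E\min(1,|\mathcal I_i|)^l\le Ck^{-l}$. Hölder's inequality now gives

$$P(D_i\ne0\text{ for all }i\in I)\le Ch^{dl}k^{-l}=Cn^{-l}.$$

Since $|D_i|\le2$, expanding the power shows that $E(\sum_i|D_i|)^m\le C_m$. ∎

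**Proof of Theorem 2.1(ii).** In mean regression take $k=C_1/r$, and in median regression take $k=\max\{C_1/r,n^{2/(d+2)}\}$. Choose $C_1$ large, and then the constant in the lower limit on $r$ large. Lemma B.1 gives $R_n\le r$ and $b\le Cb_n(r)$.

If $\widehat\beta_{BF}>\beta_0+\delta$ with $\delta>0$, then $M_n(\beta_0+\delta)\ge0$. For $\delta$ above a large multiple of $b$, (11) bounds the probability of this event by $C(n^{1/2}\delta)^{-m}$. The lower tail is treated in the same way. Integrating with $m>p$ gives $B_n\le C(n^{-1/2}+b)$. ∎

From now on $d=1$. The leading bias of a kernel smoother in (2) is proportional to $\int g\theta_0''=-\int g'\theta_0'$. A small function of an estimated slope can be added to a smoother without violating (S1). The next lemma shows that such a term can cancel the bias with high probability, although it uses neither $g$ nor $\theta_0''$.

**Lemma B.2.** *Let $0<\varepsilon\le1/20$. There are an integer $s$ and real random functions $Q(x,v)$ on $\mathbb T\times\mathbb R$, depending on $n$, that always satisfy*

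$$\int\sup_vQ^2\,dx\le Cn^\varepsilon,\quad\int\sup_v|\partial_vQ|\,dx\le Cn^{1/20+\varepsilon},\quad\sup_{x,v}|\partial_vQ|\le Cn^{3/20+\varepsilon}. \tag{12}$$

*For each $\theta_0$ and $g$ satisfying* (M2), *with probability tending to one,*

$$\Big|\int g(x)Q\{x,\theta_0'(x)\}\,dx-\int g'\theta_0'\Big|\le Cn^{-1/10}. \tag{13}$$

**Proof.** Put $L=\lceil n^{\varepsilon/22}\rceil$ and $\omega=L^{-3}$. Fix an integer $J\ge9+11/(5\varepsilon)$, so that $L^{9-J}\le n^{-1/10}$, and let $s=J+1$. Write $\mathrm e(t)=\exp(2\pi\mathrm it)$.

We use two functions of period one. The square wave $f_1$ equals $-1$ on $[0,1/2)$ and $1$ on $[1/2,1)$. The sawtooth $f_2$ equals $t-1/2$ on $[0,1)$. Binary expansion gives

$$\sum_{l\ge0}2^{-l}f_1(2^lt)=4t-2,\qquad0\le t<1. \tag{14}$$

Convolve both functions with a fixed smooth even density, rescaled to have support $[-L^{-2},L^{-2}]$. The results,

$$\widetilde f_1(t)=\sum_{j\ne0}\alpha_j\mathrm e(jt),\qquad\widetilde f_2(t)=\sum_{m\ne0}\gamma_m\mathrm e(mt),$$

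agree with $f_1$ and $f_2$ at distance more than $L^{-2}$ from their jumps. The Fourier transform of the density decays rapidly, so for every $l\ge0$,

$$\sum_j|j|^l|\alpha_j|+\sum_m|m|^l|\gamma_m|\le C_lL^{2l+2}. \tag{15}$$

Let $H$ be a bounded kernel on $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,J-1$. Regard $H_t(x)=t^{-1}H(x/t)$ as a function on $\mathbb T$. Let $\xi_1$ and $\xi_2$ be independent and uniform on $[1/4,3/4]$ and $[0,1]$, respectively. Let $z$ range over $1/L,2/L,\ldots,1$, let $q$ range over the numbers $1,1/2,1/4,\ldots$ that are at least $n^{-1/10}$, and put $w=\omega q^{1/2}$. Define

$$Q_{zq}(x,v)=\sum_{j,m\ne0}2\pi\mathrm ij\,\alpha_j\gamma_m\,\mathrm e\Big\{m\xi_2+\frac jq\Big(\frac v4+\xi_1\Big)\Big\}H_{\omega q}\Big(x-z-\frac{wm}j\Big),$$

$$Q=\frac1L\sum_z\sum_q\frac qw\operatorname{Re}Q_{zq}.$$

We have $q/w=L^3q^{1/2}$. The $L_1$, $L_2$ and maximum norms of $H_{\omega q}$ are of orders $1$, $(\omega q)^{-1/2}$ and $(\omega q)^{-1}$. By (15) and Minkowski's inequality, the $L_2$ norm of $\sup_v|Q|$ is at most $CL^{21/2}\log n\le CL^{11}$. In the same way, the other two quantities in (12) are at most $CL^{11}\sum_qq^{-1/2}$ and $CL^{14}\sum_qq^{-3/2}$. This proves (12).

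To prove (13), put $f=\theta_0'/4+\xi_1$, which takes values in $[0,1]$. For given $z$ and $q$, let

$$v_1=f(z)/q,\qquad v_2=wf'(z)/q+\xi_2.$$

Outside an event of probability $O(L^{-1}\log n)$, for all $z$ and $q$, the points $v_1$ and $v_2$ are farther than $L^{-2}$ from the jumps of $f_1$ and $f_2$, respectively. Then

$$\widetilde f_1(v_1)=f_1(v_1),\quad\widetilde f_1'(v_1)=0,\quad\widetilde f_2'(v_2)=1,\quad\widetilde f_2^{(l)}(v_2)=0\quad(l\ge2). \tag{16}$$

The $J$th derivative of $g(x)\mathrm e\{jf(x)/q\}$ is $O(|j/q|^J)$. Its integral against a translate of $H_{\omega q}$ thus equals its value at the center, up to $O(|\omega j|^J)$. By (15),

$$\int gQ_{zq}(x,\theta_0')\,dx=\sum_j2\pi\mathrm ij\alpha_j\mathrm e(jv_1)\sum_m\gamma_m\mathrm e(mv_2)F_j(m)+O(L^{6-J}), \tag{17}$$

where

$$F_j(t)=g(z+wt/j)\,\mathrm e\{\Theta_j(t)\},\qquad\Theta_j(t)=\frac jq\Big\{f\Big(z+\frac{wt}j\Big)-f(z)-f'(z)\frac{wt}j\Big\}.$$

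Note that $F_j(0)=g(z)$ and $F_j'(0)=wg'(z)/j$. Since $w^2/q=\omega^2$, we have $|\Theta_j'(t)|\le\omega^2|t|$, and $|\Theta_j^{(l)}|\le\omega^l$ for $2\le l\le J$. Hence $|F_j^{(J)}(t)|\le C\omega^J(1+\omega|t|)^J$.

Expand $F_j(m)$ about zero to degree $J-1$, and use

$$\sum_m\gamma_m\mathrm e(mv_2)m^l=(2\pi\mathrm i)^{-l}\widetilde f_2^{(l)}(v_2).$$

By (16), all terms of degree two or more vanish. Bounding the remainder by (15), we find that the inner sum in (17) is

$$g(z)\widetilde f_2(v_2)+\frac{wg'(z)}{2\pi\mathrm ij}+O(L^{2-J}).$$

Summing over $j$ and using (16) again, we see that (17) equals

$$g(z)\widetilde f_2(v_2)\widetilde f_1'(v_1)+wg'(z)\widetilde f_1(v_1)+O(L^{6-J})=wg'(z)f_1\{f(z)/q\}+O(L^{6-J}).$$

Multiply by $q/w$, sum over $q$ using (14), and average over $z$. This gives

$$\int gQ(x,\theta_0')\,dx=\frac1L\sum_zg'(z)\{\theta_0'(z)+4\xi_1-2\}+O(n^{-1/10}).$$

The trapezoidal rule has error $O(L^{-J})$ for a periodic function with $J$ bounded derivatives. Since $\int g'=0$, (13) follows. ∎

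**Proof of Theorem 2.4.** We may assume $\varepsilon\le1/20$. Take $h=n^{-1/5-\varepsilon}$, so that $k=n^{4/5-\varepsilon}$. Let $\widehat\theta_i^+$ and $\widehat\theta_i^-$ be the means, or the medians, over the right and left halves of the window of $i$, with $y_i$ used for an empty half. With $Q$ independent of the data, define

$$S_i=\frac{\widehat\theta_i^++\widehat\theta_i^-}2+\frac{h^2}{24}\,Q\Big\{X_i,\frac{2(\widehat\theta_i^+-\widehat\theta_i^-)}h\Big\}.$$

The derivatives of $S_i$ with respect to $\widehat\theta_i^\pm$ are $1/2\pm h\,\partial_vQ/12$. By (12) they equal $1/2+O(n^{-1/20})$, so (S1) and (S2) hold for large $n$.

Fix $t$ and let $\delta=tn^{-1/2}$, which is $O(h^2)$. The mean and the median of the distribution in a half window are both of the form

$$m^\pm(x)=\theta_0(x)\pm\frac h4\theta_0'(x)+\frac{h^2}{24}\theta_0''(x)-\delta g(x)+O(h^3). \tag{18}$$

For the median this follows from $\Phi(v)=1/2+\varphi(0)v+O(v^3)$ and $\kappa(0)=0$. Taking $\delta=0$ and using (12), we get $R_n\le C(k^{-1}+h^4n^\varepsilon)=O(n^{-4/5+\varepsilon})$.

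*Expansion of the fit.* For any fixed $A$, with probability $1-O(n^{-A})$, simultaneously for all half windows,

$$\widehat\theta_i^\pm-m^\pm(X_i)=\frac2{\lambda k}\sum_j\psi\{y_j-m^\pm(X_i)\}+O(k^{-3/4}\log n), \tag{19}$$

where the sum is over the half window. With the same probability, the left side of (19) is $O(k^{-1/2}\log n)$, and deleting any one observation changes it by $O(k^{-1}\log n)$. For means, these statements follow from Gaussian and binomial tail bounds. For medians, they are the representation of Bahadur (1966), with Bernstein's inequality supplying the probability bound, and the usual bound on central spacings. Here we use that the density at $m^\pm(x)$ is $\varphi(0)+O(h^2)$.

In particular, the second argument of $Q$ is $\theta_0'(X_i)+O(h^{-1}k^{-1/2}\log n)$. By (12), replacing it by $\theta_0'(X_i)$ changes the fits by an average absolute amount

$$O_P(hk^{-1/2}n^{1/20+\varepsilon}\log n)=o_P(n^{-1/2}).$$

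The remainders in (18) and (19) are also $o(n^{-1/2})$. Conditioning on $Q$, and using (12) and (13), we have

$$\frac{h^2}n\sum_ig(X_i)\big[\theta_0''(X_i)+Q\{X_i,\theta_0'(X_i)\}\big]=O_P(h^2n^{-1/10})=o_P(n^{-1/2}).$$

Let $e_i=S_i(y)-\theta_0(X_i)$. The sums in (19) contribute $n^{-2}\sum_{i\ne j}U_{ij}$ to $\lambda n^{-1}\sum_ig(X_i)e_i$, where

$$U_{ij}=h^{-1}g(X_i)I(|X_j-X_i|\le h/2)\,\psi\{y_j-m^\pm(X_i)\}$$

and the sign is that of the half window containing $j$. This kernel has second moment $O(h^{-1})=o(n)$, and mean zero given observation $i$. Its mean given observation $j$ converges in $L_2$ to $g(X_j)\psi(\epsilon_j)$. The Hoeffding decomposition and the preceding bounds give

$$\lambda n^{-1}\sum_ig(X_i)(\delta+e_i)=G\delta+n^{-1}\sum_ig(X_i)\psi(\epsilon_i)+o_P(n^{-1/2}). \tag{20}$$

*Expansion of the score.* Put $\zeta_i(v)=Z_i\{\psi(\epsilon_i-v)-\psi(\epsilon_i)\}$, so that

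$$M_n(\beta)=n^{-1}\sum_iZ_i\psi(\epsilon_i)+n^{-1}\sum_i\zeta_i(\delta+e_i).$$

The function $\bar\zeta_i(v)=E\{\zeta_i(v)|X_i\}$ is Lipschitz and equals $-\lambda g(X_i)v+O(v^2)$. The quadratic term is negligible, because $E(\delta+e_i)^2\le C(R_n+\delta^2)=o(n^{-1/2})$.

It remains to control $\Delta_i=(\zeta_i-\bar\zeta_i)(\delta+e_i)$. We may restrict attention to designs with at least two points in every half window. Then $e_i$ does not involve $(Z_i,\epsilon_i)$, so $\Delta_i$ is centered given everything else, and $E\Delta_i^2\to0$. Let $e_i^j$ and $\Delta_i^j$ be computed with observation $j$ deleted. For $i\ne j$, the centering gives

$$E\Delta_i\Delta_j=E(\Delta_i-\Delta_i^j)(\Delta_j-\Delta_j^i),$$

and the last product vanishes unless $|X_i-X_j|\le h/2$.

Put $\eta=Ck^{-1}\log n$. Outside an event of probability $O(n^{-A})$,

$$|\Delta_i-\Delta_i^j|\le C\eta+2I(|\epsilon_i-\delta-e_i^j|\le\eta),$$

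and likewise with $i$ and $j$ exchanged. Given the design, $Q$ and the other observations, these two bounds are independent and have means $O(\eta)$. The exceptional event is negligible by the Cauchy–Schwarz inequality. The covariances therefore sum to $O(n^2h\eta^2)=o(n)$, and $n^{-1}\sum_i\Delta_i=o_P(n^{-1/2})$.

Combining this with (20), we obtain for each fixed $t$

$$n^{1/2}M_n(\beta_0+tn^{-1/2})=n^{1/2}W_n-Gt+o_P(1).$$

Since $M_n$ is nonincreasing, the expansion is uniform over bounded sets of $t$. As $n^{1/2}W_n=O_P(1)$ and $G>0$, every point at which $M_n$ changes sign satisfies (3). ∎
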